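# Moderate deviation expansion for quantum state splitting with limited entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known moderate deviation expansion for the communication cost of quantum state splitting assumes unlimited shared entanglement and small error. For finite-dimensional i.i.d. sources, we find the low-error expansion as a function of the entanglement budget, for budgets whose rate exceeds that of the standard first-order protocol. The coefficient is the larger of the known term and a new term built from two Kubo–Mori variances. For some states, the known expansion therefore requires superpolynomially many entangled qubits whenever the error is superpolynomially small. The converse covers all interactive protocols. The matching protocol sends an arbitrarily slowly growing number of qubits back to the sender, and none if the budget is large enough. We also find the high-error expansion, which a one-way protocol attains using only EPR pairs.

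## I. Overview

In quantum state splitting, Alice holds the parts $AB$ of $n$ copies of a pure state $\psi_{ABR}$ and must hand $B^n$ to Bob. To first order this takes $\frac12I(R:B)$ qubits of communication and $\frac12I(A:B)$ EPR pairs per copy [1]. At finite block length, both resources have to be weighed against the error.

For a moderate sequence, meaning $a_n\to0$ and $na_n^2\to\infty$, Ramakrishnan, Tomamichel and Berta [2] showed that the communication rate at error $\varepsilon_n=e^{-na_n^2}$ is
$$\tfrac12I(R:B)+a_n\sqrt{V(R:B)}+o(a_n).\tag{1}$$
Their protocol uses convex splitting [3], and with it exponentially many entangled qubits. They left the high-error regime open. The error exponent near the optimal rate [4] and the strong converse exponent [5, 6] are now known, as is the second-order cost of channel simulation [7].

To our knowledge, no previous result gives the dependence of such an expansion on the size of the shared state. It is known that maximally entangled states can be suboptimal because they lack entanglement spread [8–11]. Embezzling states [12] remove this obstacle [13, 14], but their size grows as the error shrinks.

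The following state shows that the dependence is real:
$$|\psi\rangle_{ABR}=\tfrac1{\sqrt2}|000\rangle+\tfrac12|111\rangle+\tfrac12|221\rangle .\tag{2}$$
It has $I(R:B)=1$ and $V(R:B)=0$, so (1) equals $\frac12+o(a_n)$. Suppose that Bob's share of the resource has $w_n=\sqrt n\,\varepsilon_n^{-\gamma+o(1)}$ qubits, with $\gamma\in[0,1]$ and $\liminf w_n/n>1$. We show that the optimal rate is then $\frac12+a_n\sqrt{1-\gamma}+o(a_n)$.

Theorem III.3 gives this trade-off for all finite-dimensional states, under the condition $\liminf w_n/n>\frac12I(A:B)$. It contains (1) as the case $w_n=\infty$. We count communication in both directions. For $\gamma\le1$ our protocol needs a few qubits from Bob to Alice, and we do not determine the strictly one-way cost in general. Theorem IV.1 settles the high-error regime, including the source coding conjecture of [2].

The converse is a quantitative, local version of the entanglement spread argument of Bennett et al. [10]. The protocol starts from the blockwise merging of [1, 10, 13] and a superposition of different numbers of EPR pairs, as in [9]. It also borrows the acknowledgement bit of rateless Slepian–Wolf coding [15]. The main new step is Lemma III.8, an operator-valued transport argument that removes the information about the source left behind in the number of EPR pairs.

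Section II fixes notation. Sections III and IV treat low and high error, and Section V lists open questions. Two lemmas are proved in Appendix A.

## II. Notation

### A. States and distances

We use $\log$ for base 2 and $\ln$ for base $e$. Spectral projectors are written $\{O\le t\}$, and $O_\pm\ge0$ are the positive and negative parts of $O$. The fidelity is $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$. The purified distance between states is $\sqrt{1-F^2}$, which is at most the norm distance between any two purifications.

Fix a pure state $\psi_{ABR}$ on finite-dimensional registers. Without loss of generality its marginals $\rho_A,\rho_B,\rho_R$ have full rank. Put
$$\rho=\rho_{AB},\qquad \rho_n=\rho^{\otimes n},\qquad \Psi=|\psi\rangle^{\otimes n},\qquad \omega=\rho_R^{\otimes n}.$$
Let $\Pi_\rho$ project onto the support of $\rho$. Functions of $\rho$ are taken on that support.

### B. Entropic quantities

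We abbreviate $I=I(R:B)=S(B)+S(B|A)$, and write
$$V=V(R:B)=\operatorname{Tr}\rho_{RB}(\log\rho_{RB}-\log\rho_R\otimes\rho_B)^2-I^2 .$$
Since $\log\rho_{RB}$ and $\log\rho_A$ act identically on $|\psi\rangle$, the numbers $I$ and $V$ are the mean and variance in $\psi$ of $\log\rho_A-\log\rho_B-\log\rho_R$ (see also [7]).

Define the operators
$$h_1=\Pi_\rho\big(-\log\rho_B-S(B)\big)\Pi_\rho,\qquad h_2=\Pi_\rho\big(\log\rho_A-\log\rho-S(B|A)\big)\Pi_\rho .$$
They have mean zero in $\rho$, and their Kubo–Mori variances are
$$U_i=\int_0^1\operatorname{Tr}\big[\rho^sh_i\rho^{1-s}h_i\big]\,ds=\frac{d^2}{dt^2}\Big|_{t=0}\ln\operatorname{Tr}e^{\ln\rho+th_i}.\tag{3}$$

### C. Asymptotic conventions

Fix a positive moderate sequence and write $a=a_n$, $N=na^2$ and $\varepsilon_n=e^{-N}$. We also fix integers $\ell=\ell_n$ with
$$\sqrt n+na^{3/2}\le\ell=o(na).$$
Then $N+\log n=o(\ell)$ and $na/\ell\le\sqrt N$. Given any $b_n\to\infty$, we can also arrange $na/\ell=o(b_n)$.

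A quantity is *negligible* if it is $2^{-\Omega(\ell)}$. It remains negligible after multiplication by $\mathrm{poly}(n)e^{O(N)}$. All estimates are for sufficiently large $n$.

## III. Quantum state splitting

### A. Task

**Definition III.1 (State splitting with an entanglement budget).** A $\{q,w,\varepsilon\}$-protocol for $\psi^{\otimes n}$ consists of:

1. A resource state on $L_AL_B$, independent of the source, with $\log|L_B|\le w$. Alice starts with $A^nB^nL_A$ and Bob with $L_B$.
2. A fixed sequence of local channels and quantum messages, in either direction. The logarithms of the message dimensions sum to at most $q$.
3. Outputs $A^n$ for Alice and $B^n$ for Bob, whose joint state with $R^n$ is within purified distance $\varepsilon$ of $\Psi$.

We denote the least possible $q$ by $q^\star_\varepsilon(n,w)$.

The protocols of [2] are those with $w=\infty$ and a single message from Alice to Bob.

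**Remark III.2.** As in [1], we construct protocols in the merging direction. Suppose that local unitaries and messages map $\Psi\otimes\chi$, with $B^n$ at Bob, to a vector whose overlap with $\Psi\otimes\chi'$, with $B^n$ at Alice, has modulus $f$. In both of these states all ancillas are in $|0\rangle$. The inverse circuit is then a splitting protocol with resource $\chi'$, the same cost, and fidelity at least $f$.

### B. Moderate deviation expansion

**Theorem III.3 (Low error with limited entanglement).** Let $\{a_n\}$ be a moderate sequence and $\varepsilon_n=e^{-na_n^2}$. Suppose that $w_n\in(0,\infty]$ satisfies $\liminf w_n/n>\frac12I(A:B)$, and that the limit
$$\gamma=\lim_{n\to\infty}\frac{\ln(w_n/\sqrt n)}{na_n^2}\in[0,\infty]$$
exists. Then
$$\frac1nq^\star_{\varepsilon_n}(n,w_n)=\frac I2+a_n\max\Big\{\sqrt V,\ \sqrt{(1-\gamma)_+}\,\big(\sqrt{U_1}+\sqrt{U_2}\big)\Big\}+o(a_n).\tag{4}$$
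For any prescribed $b_n\to\infty$, this cost is attained with at most $b_n$ qubits sent from Bob to Alice. If $\gamma>1$, it is attained with a single message from Alice to Bob.

**Corollary III.4 (Entanglement threshold).** In the setting of Theorem III.3, if $\sqrt{U_1}+\sqrt{U_2}\le\sqrt V$, then (1) holds for every budget. Otherwise (1) holds if and only if
$$\gamma\ge1-\frac{V}{(\sqrt{U_1}+\sqrt{U_2})^2}.$$

A polynomial budget has $\gamma=0$ whenever $na_n^2/\log n\to\infty$. A linear budget at error $n^{-\alpha}$ has $\gamma=1/(2\alpha)$. For the state (2), we have $I(A:B)=2$ and $\rho=\Pi_\rho/2$, and $h_1=-h_2$ has eigenvalues $\pm\frac12$ on the support. Thus $U_1=U_2=\frac14$, which gives the rate quoted in Section I.

### C. Technical tools

For $C\in\{A,B,AB,R\}$, Schur–Weyl duality gives $C^n=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$. Permutations act irreducibly on $\mathcal P_\lambda$, and $\sum_\lambda\dim\mathcal Q_\lambda\le\mathrm{poly}(n)$. Let $J_C$ equal $\log\dim\mathcal P_\lambda$ on block $\lambda$, and set
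$$K_C=-\log\rho_C^{\otimes n},\qquad X=J_B,\qquad Y=J_{AB}-J_A .$$

The operator $J_C$ commutes with every permutation-invariant operator on $C^n$. In particular, $J_A,J_B,J_{AB}$ commute. Because $\Psi$ is symmetric, corresponding block projectors of $A^nB^n$ and $R^n$ act identically on it. On $\Psi$ we may therefore replace $J_{AB}$ by $J_R$ and work with the six commuting observables $J_C,K_C$ for $C=A,B,R$. Probabilities and expectations refer to $\Psi$ unless stated otherwise.

**Lemma III.5.** The following hold.

(a) A permutation-invariant $\sigma\ge0$ on $C^n$ satisfies $\sigma\le(\operatorname{Tr}\sigma)2^{-J_C}$. Moreover, $\operatorname{rank}\{J_C\le x\}\le\mathrm{poly}(n)2^x$ and $\operatorname{Tr}_{B^n}\{Y\le y\}\le\mathrm{poly}(n)2^y\,\mathbb 1$.

(b) We have $J_C\le K_C$ on the support of $\rho_C^{\otimes n}$, and $\mathbb E\,2^{K_C-J_C}\le\mathrm{poly}(n)$. Hence $\Pr[K_C-J_C>\ell]$ is negligible.

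(c) There is a constant $c_0$ with $\Pr[|X-nS(B)|>c_0na]\le e^{-4N}$. If $V>0$ and $c>0$, then
$$\Pr[X+Y>nI+cna]=e^{-Nc^2/(2V)+o(N)}.$$
If $V=0$, then $\Pr[|X+Y-nI|>2\ell]$ is negligible.

*Proof.* A permutation-invariant operator has the form $\bigoplus_\lambda\sigma_\lambda\otimes\mathbb 1$, which gives the first claim of (a). The rank bound follows from $\operatorname{Tr}2^{-J_C}\le\mathrm{poly}(n)$. The part of $\operatorname{Tr}_{B^n}\{Y\le y\}$ in block $\lambda$ of $A^n$ is permutation invariant. By the rank bound for $AB$, its trace is at most $\mathrm{poly}(n)2^y\dim\mathcal P_\lambda$. The first claim then bounds its norm.

Part (b) follows from (a), the bound on $\operatorname{Tr}2^{-J_C}$, and Markov's inequality.

By (b), outside a negligible event, $X$ and $X+Y$ are within $2\ell$ of $K_B$ and $K_B+K_R-K_A$. These are sums of bounded i.i.d. variables. Part (c) follows from Hoeffding's inequality and the classical moderate deviation theorem [16, Theorem 3.7.1]. ∎

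Conditioning on an event of probability at least $e^{-2\beta N}$ on the reference leaves $A^nB^n$ in the set
$$\mathcal S_\beta=\{\text{states }\sigma:\ \sigma\le e^{2\beta N}\rho_n\}.$$
The variances $U_i$ measure how far the entropies can move within this set.

**Lemma III.6 (Dominated inputs).** Fix $\beta>0$.

(a) For each $\eta>0$ there is $\kappa>0$ such that, with $c_i=2(\sqrt{\beta U_i}+\eta)$, all $\sigma\in\mathcal S_\beta$ satisfy
$$\operatorname{Tr}\sigma\{X>nS(B)+c_1na\}+\operatorname{Tr}\sigma\{Y>nS(B|A)+c_2na\}\le e^{-\kappa N}.$$

(b) There are $\sigma_1,\sigma_2\in\mathcal S_\beta$ with
$$S(B^n)_{\sigma_1}+S(B^n|A^n)_{\sigma_2}\ge nI+2na\sqrt\beta\,\big(\sqrt{U_1}+\sqrt{U_2}\big)-o(na).$$

The next lemma is a version of the merging step of [1] in which the receiver learns whether decoding succeeded, and a failed attempt does no damage.

**Lemma III.7 (Decoding with a flag).** Let $B'=M_1M_2$ consist of qubits, and let $P$ be a projector on $A'B'$ with $\operatorname{Tr}_{B'}P\le\mu\mathbb 1$. Put $\delta^2=\mu|M_2|/|M_1|$, or $\delta=0$ if $M_2$ is trivial. For each Clifford unitary $U$ on $B'$ there is an isometry $\mathcal D_U$, acting only on $A'M_1$, with the following property. For every vector $v$ of norm at most one on $A'B'$ and a reference,
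$$\mathbb E_U\big\|\mathcal D_UUv-|\mathrm{yes}\rangle\otimes Pv\otimes\Phi_{M_2'M_2}-|\mathrm{no}\rangle\otimes U(\mathbb 1-P)v\big\|\le4\delta+2\sqrt\delta .$$
Here $U$ is uniformly random and $\Phi$ is maximally entangled. In the yes branch, the decoder holds $A'$, a copy of $B'$, and $M_2'$.

Lemmas III.6 and III.7 are proved in Appendix A.

Our protocol stores EPR pairs in a *battery*, whose level $j$ is in superposition. Merging shifts the level by an amount $z$ that is correlated with the reference. The following lemma shows that one further shift, of size at most one, removes this correlation if $z\ne0$ is rare under every sufficiently likely event on the reference.

**Lemma III.8 (Restoring the battery).** Let $z_*\ge1$. Let $v_z$, for integers $|z|\le z_*$, be vectors on $R^n$ and Alice's registers, with orthogonal supports on Alice's side, whose $R^n$-marginals sum to $\omega$. For $\theta>0$, let $\nu(j)\propto e^{-\theta|j|}$ be a distribution on $\mathbb Z$, and put
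$$\vartheta=\theta z_*,\qquad r=e^\vartheta-1,\qquad \xi_j=\sum_z\sqrt{\nu(j-z)}\,v_z .$$
Suppose that $p,\delta>0$ satisfy $8\delta z_*e^{2\vartheta}\le1$, and that
$$\sum_{z\ne0}\langle v_z|\Lambda|v_z\rangle\le\delta\operatorname{Tr}\Lambda\omega\quad\text{for all }0\le\Lambda\le\mathbb 1\text{ on }R^n\text{ with }\operatorname{Tr}\Lambda\omega\ge p.\tag{5}$$
Then, for each $j$, there are a measurement of Alice with Kraus operators $\{C_{j,u}\}_{u=-1,0,1}$ and a purification $\Psi_j$ of $\omega$, such that
$$\Big\|\sum_{j,u}\big(C_{j,u}\xi_j\otimes|u\rangle\big)\otimes|j+u\rangle-\sum_j\sqrt{\nu(j)}\,\Psi_j\otimes|j\rangle\Big\|\le(3r+2r^2)\sqrt{p/\delta}.\tag{6}$$

*Proof.* Write the marginal of $v_z$ as $\omega^{1/2}E_z\omega^{1/2}$. Then $\{E_z\}$ is a POVM. Let $E=\sum_{z\ne0}E_z$.

*A subspace on which shifts are rare.* Let $\Delta=(\omega^{1/2}(E-\delta)\omega^{1/2})_+$, and let $\Lambda$ be its support projector. If $\operatorname{Tr}\Lambda\omega\ge p$, then (5) gives $\Delta=0$. Otherwise $\operatorname{Tr}\Delta\le\operatorname{Tr}\Lambda\omega<p$. Since $E\le\delta+\omega^{-1/2}\Delta\omega^{-1/2}$, the projector $T=\{\omega^{-1/2}\Delta\omega^{-1/2}\le\delta\}$ satisfies
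$$TET\le2\delta T,\qquad\operatorname{Tr}\omega T^\perp\le p/\delta .\tag{7}$$

*Removing the shifts outside that subspace.* The marginal of $\xi_j$ is $\omega^{1/2}G_j\omega^{1/2}$, where $G_j=\sum_z\nu(j-z)E_z$. Define $G_j'=TG_jT+\nu(j)T^\perp$. By (7), $G_j'\ge\nu(j)/2$.

Write $O=G_j/\nu(j)$ in blocks with respect to $T\oplus T^\perp$. Then $\|O-\mathbb 1\|\le r$ and $O_{11}\ge\frac12$. Set
$$M=\begin{pmatrix}O_{11}^{1/2}&O_{11}^{-1/2}O_{12}\\0&(O_{22}-O_{21}O_{11}^{-1}O_{12})^{1/2}\end{pmatrix},\qquad M'=\begin{pmatrix}O_{11}^{1/2}&0\\0&\mathbb 1\end{pmatrix}.$$
We have $\nu(j)M^\dagger M=G_j$, $\nu(j)M'^\dagger M'=G_j'$ and $(M-M')T=0$. The inequality $|\sqrt x-1|\le|x-1|$ gives $\|M-M'\|\le3r+2r^2$.

Up to an isometry on Alice's side, $\xi_j$ is the vectorisation of $\sqrt{\nu(j)}\,\omega^{1/2}M^\dagger$. Let $\xi_j'$ be the vector obtained in the same way from $M'$. Its marginal is $\omega^{1/2}G_j'\omega^{1/2}$, and
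$$\sum_j\|\xi_j-\xi_j'\|^2\le(3r+2r^2)^2\operatorname{Tr}\omega T^\perp .$$
By (7), it now suffices to make the left side of (6) vanish with $\xi_j'$ in place of $\xi_j$.

*Exact transport.* Let $\bar\nu$ be the distribution function of $\nu$, and put
$$\Gamma_j=\sum_{z\ne0}\big(\bar\nu(j-z)-\bar\nu(j)\big)\,TE_zT .$$
Then $\Gamma_j-\Gamma_{j-1}=G_j'-\nu(j)\mathbb 1$. By (7), both $\|\Gamma_j\|$ and $\|\Gamma_{j-1}\|$ are at most $2\delta z_*e^{2\vartheta}\nu(j)\le\nu(j)/4$. Hence
$$G'_{j,1}=(\Gamma_j)_+,\qquad G'_{j,-1}=(\Gamma_{j-1})_-,\qquad G'_{j,0}=G'_j-G'_{j,1}-G'_{j,-1}$$
are positive semidefinite and sum to $G_j'$.

Alice holds the purifying system of $\xi_j'$. She therefore has a measurement for which $C_{j,u}\xi_j'$ has marginal $\omega^{1/2}G'_{j,u}\omega^{1/2}$. The operators arriving at level $j$ add up to
$$G'_{j,0}+G'_{j-1,1}+G'_{j+1,-1}=G_j'-\Gamma_j+\Gamma_{j-1}=\nu(j)\mathbb 1 .$$
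The vector at level $j$ thus has marginal $\nu(j)\omega$, as required. ∎

The last tool is a converse that serves both error regimes.

**Proposition III.9 (Fidelity bound).** Every protocol of cost $q$, with any resource state, has fidelity at most
$$\big\|\{X+Y\le2q+\ell\}\,\rho_n\big\|_1+\mathrm{poly}(n)2^{-\ell/2}.$$

*Proof.* Initially Bob's registers are in a product state with $R^n$. Every state satisfies $\tau_{CM}\le|M|^2\,\tau_C\otimes\mathbb 1_M/|M|$. Apply this each time Bob receives a message $M$, and note that his channels and outgoing messages preserve operator inequalities. It follows that the output on $R^nB^n$ is at most $2^{2q}\,\omega\otimes\sigma_{B^n}$ for some state $\sigma$.

Let $\phi$ be the output of an isometric dilation of the protocol. The fidelity equals $|\langle\Psi\otimes\chi|\phi\rangle|$ for some unit vector $\chi$. Let $P=\{X+Y\le2q+\ell\}$. The dilation does not act on $R^n$, so $\langle P\Psi\otimes\chi|\phi\rangle=\operatorname{Tr}\rho_nPO$ for a contraction $O$. Its modulus is at most $\|P\rho_n\|_1$.

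Split $(\mathbb 1-P)\Psi$ into polynomially many vectors $v$, each in a single Schur–Weyl block of $A^n$, of $B^n$ and of $R^n$. For such a vector, Lemma III.5(a) gives $\operatorname{rank}v_{R^nB^n}=\operatorname{rank}v_{A^n}\le\mathrm{poly}(n)2^{J_A}$. It also gives $v_{B^n}\le2^{-J_B}$ and $\omega\le2^{-J_R}$. By Uhlmann's theorem and Cauchy–Schwarz,
$$|\langle v\otimes\chi|\phi\rangle|\le2^qF(v_{R^nB^n},\omega\otimes\sigma)\le2^q\sqrt{\operatorname{rank}(v_{R^nB^n})\operatorname{Tr}[v_{R^nB^n}(\omega\otimes\sigma)]}\le\mathrm{poly}(n)\,2^{q-(J_B+J_R-J_A)/2}.$$
On these blocks $J_B+J_R-J_A>2q+\ell$, which proves the claim. ∎

### D. Proof of Theorem III.3: converse

Consider $\{q,w_n,\varepsilon_n\}$-protocols. We may assume $q=O(n)$.

For a projector $P$ we have $\|P\rho_n\|_1\le\sqrt{\operatorname{Tr}P\rho_n}$. Proposition III.9 therefore shows that $\Pr[X+Y>2q+\ell]$ is at most $e^{-2N}$ plus a negligible term. Lemma III.5(c) gives
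$$2q\ge nI+2na\sqrt V-o(na).\tag{8}$$

Now suppose $\gamma<1$ and fix $0<\beta<1-\gamma$. Give Alice a purification of the resource, and let each party keep the environments $E_A,E_B$ of their channels. The output $\phi$ satisfies $\|\phi-\Psi\otimes\chi\|\le\sqrt2\,\varepsilon_n$, where $\chi_{E_AE_B}$ is the normalisation of $\langle\Psi|\phi\rangle$.

Every $\sigma\in\mathcal S_\beta$ has a purification $\Lambda\Psi$, where $\Lambda$ acts on $R^n$ and $\|\Lambda\|\le e^{\beta N}$. On this input the protocol outputs $\Lambda\phi$, and
$$\|\Lambda\phi-\Lambda\Psi\otimes\chi\|\le\sqrt2\,e^{-(1-\beta)N}.\tag{9}$$
The vector $\chi$ is the same for all $\sigma$.

Bob's marginals of $\phi$ and $\Lambda\phi$ have rank at most $2^{w_n+q}$. The support of $\chi_{E_B}$ lies in that of $\phi_{E_B}$, so its rank is at most $|B|^n2^{w_n+q}$. For either vector in (9), Alice's rank is at most $|R|^n$ times Bob's. All these ranks are $2^{O(w_n)}$, because $w_n=\Omega(n)$. By Fannes' inequality, the entropy of either party differs between the two vectors in (9) by at most
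$$O\big(w_ne^{-(1-\beta)N}\big)+1=\sqrt n\,e^{-(1-\beta-\gamma)N+o(N)}+1=o(na).$$

Let $S_0$ and $S_1$ be the entanglement entropies of the purified resource and of $\chi$. Local isometries preserve a party's entropy, and a message $M$ changes it by at most $\log|M|$. Apply this to Bob on input $\sigma_1$ and to Alice on input $\sigma_2$, with $\sigma_1,\sigma_2$ from Lemma III.6(b):
$$\begin{aligned}S(B^n)_{\sigma_1}+S_1-S_0&\le q+o(na),\\ S(A^nB^n)_{\sigma_2}+S_0-S(A^n)_{\sigma_2}-S_1&\le q+o(na).\end{aligned}$$
Adding these inequalities eliminates $S_0$ and $S_1$, and yields
$$2q\ge nI+2na\sqrt\beta\,\big(\sqrt{U_1}+\sqrt{U_2}\big)-o(na).$$
Let $\beta\uparrow1-\gamma$ and combine with (8). ∎

### E. Proof of Theorem III.3: achievability

**Degenerate cases.** If $I=0$, then up to an isometry on $A$ the state $\psi$ is a product of pure states on $A_1B$ and $A_2R$. The parties share $n$ copies of the first factor in advance, compressed at a rate slightly above $S(B)=\frac12I(A:B)$. This needs no communication and has error $2^{-\Omega(n)}$.

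If $I(A:B)=0$, then $I=2S(B)$ and $V$ is four times the variance of $\log\rho_B$. For $\eta>0$, Alice sends the subspace $\{K_B\le nS(B)+na(\sqrt V+\eta)\}$. The squared error is at most twice the weight outside this subspace, which is $o(\varepsilon_n^2)$.

From now on $I>0$ and $I(A:B)>0$. We may also take $w_n$ finite, by replacing $\infty$ with sufficiently large numbers.

**Parameters.** Fix $\eta\in(0,1)$, and put
$$g=\min\{\gamma,1\},\qquad\beta=1-g+\eta,\qquad p=e^{-2\beta N}.$$
Take $c_1,c_2$ and $\kappa\le\eta$ from Lemma III.6(a). A *chunk* is a group of $\ell$ qubits or of $\ell$ EPR pairs.

Let $y$ be the least even integer with $(y-1)\ell\ge nS(B|A)+c_2na$. Let $Q$ be the least integer with
$$(2Q-y-1)\ell\ge nS(B)+c_1na\qquad\text{and}\qquad(2Q-4)\ell\ge nI+2na(\sqrt V+\eta).$$
Then
$$2Q\ell=nI+na\max\{c_1+c_2,\ 2\sqrt V+2\eta\}+O(\ell).\tag{10}$$
Put $k_0=2Q-y$ and $e_0=Q-y$. Thus $k_0\ell=nS(B)+O(na)$ and $e_0\ell=\frac n2I(A:B)+O(na)$.

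For even $k$, let $\Pi_k=\{(k-3)\ell<X\le(k-1)\ell\}$. By Lemma III.5(a), its range in $B^n$ fits into $k$ chunks. Let $z_*=\lceil c'na/\ell\rceil$ for a large constant $c'$, and consider only those $k$ with $|k-k_0|\le z_*$. Define
$$P_k=\Pi_k\{Y\le(2Q-k-1)\ell\},\qquad P_k^{\rm yes}=\begin{cases}\Pi_k\{Y\le(y-1)\ell\}&k\le k_0,\\0&k>k_0,\end{cases}$$
and $P_k^{\rm no}=P_k-P_k^{\rm yes}$. The operators $P_k^{\rm yes},P_k^{\rm no}$ are mutually orthogonal projectors.

On the range of $\Pi_k$, the condition $X+Y\le(2Q-4)\ell$ implies $Y\le(2Q-k-1)\ell$. By Lemma III.5(c), the projector $P_{\rm bad}=\mathbb 1-\sum_kP_k$ therefore satisfies
$$\|P_{\rm bad}\Psi\|=o(\varepsilon_n).\tag{11}$$

**The battery.** Let $j_*=\lfloor c''w_n/\ell\rfloor$ for a small constant $c''>0$, and let $j_0=j_*+z_*+1$. At level $j$, where $|j|\le j_0$, both parties hold a copy of the label $j$ and they share $j+j_0$ chunks of EPR pairs. Unused positions are in $|0\rangle$.

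Take $\nu$ as in Lemma III.8 with $\theta=4N/j_*$. The state $\chi$ is the superposition of the levels $|j|\le j_*$ with amplitudes proportional to $\sqrt{\nu(j)}$. The state $\chi'$ is the same, with $e_0$ more chunks at every level. Since $\liminf w_n/n>\frac12I(A:B)$, Bob's part of $\chi'$ fits into $w_n$ qubits if $c''$ is small enough.

The omitted levels have weight $O(e^{-4N})$ under $\nu$. Also $\vartheta=\theta z_*=O(N\,na/w_n)$. Using $w_n=\Omega(n)$ and $na=\sqrt{nN}$, we get
$$\vartheta=o(N),\qquad r=e^\vartheta-1\le e^{-gN+o(N)}.\tag{12}$$

**The merging protocol.** Alice holds $A^n$, Bob holds $B^n$, and they share $\chi$. All measurements and conditional operations below are performed coherently.

1. Bob measures $k$, embeds block $k$ into $k$ chunks, and applies a Clifford unitary depending on $k$. He sends a copy of $k$ and starts sending the chunks in order.
2. If $k\le k_0$, Alice waits until $m_k=(k+y)/2$ chunks have arrived. She applies the decoder of Lemma III.7 for $P_k^{\rm yes}$ and sends Bob a copy of the flag. If $k>k_0$, the flag is set to "no".
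3. On "yes", Bob fills his remaining $Q-m_k$ chunks of communication with halves of fresh EPR pairs. On "no", he continues until $Q$ chunks of his block have been sent, and Alice applies the decoder for $P_k$.
4. The parties have now gained $e_0+z$ chunks of EPR pairs, where $z=0$ on "yes" and $z=k-k_0$ on "no". They move these into the battery and add $z$ to its label. Bob sends Alice his copies of $k$ and the flag.
5. Alice measures $\{C_{j,u}\}_u$ from Lemma III.8, controlled on the level $j$, and sends a copy of $u$. If $u=1$, Bob sends halves of a fresh chunk of pairs. If $u=-1$, he sends his halves of the top chunk. If $u=0$, he sends blanks. Both add $u$ to the label, and Bob returns his copy of $u$.
6. Controlled on the new level $j$, Alice maps $\Psi_j$ to $\Psi\otimes|0\rangle$ by Uhlmann's theorem.

The counts in step 4 are $(k-m_k)+(Q-m_k)=e_0$ and $k-Q=e_0+k-k_0$. Since $I$ and $I(A:B)$ are positive, we have $z_*<Q<k$. For $k\le k_0$ we also have $Q-z_*\le m_k\le Q$.

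The messages can therefore follow a fixed schedule. Alice sends one qubit after each of the chunks numbered $Q-z_*,\dots,Q$, and this qubit is blank except after chunk $m_k$. Including step 5, she sends $z_*+3=O(na/\ell)$ qubits, which is at most $b_n$ for a suitable $\ell$. The total cost is $Q\ell+o(na)$.

**Error.** In both uses of Lemma III.7, Lemma III.5(a) gives $\mu|M_2|/|M_1|\le\mathrm{poly}(n)2^{-\ell}$. We can thus fix the Clifford unitaries so that the decoding errors on the vectors $P_k\Psi$ (step 2) and $P_k^{\rm no}\Psi$ (step 3) have a negligible sum.

Let $v_z$ be the sum of those vectors $P_k^{\rm yes}\Psi$ and $P_k^{\rm no}\Psi$ that have shift $z$, each with its labels attached and with $B^n$ now at Alice. Include $P_{\rm bad}\Psi$ in $v_0$ under a separate label. Then the $R^n$-marginals of the $v_z$ sum to $\omega$.

Regard the battery levels as part of an orthonormal family $\{|j\rangle\}_{j\in\mathbb Z}$. By (11) and the bound on the omitted levels, the state after step 4 is within $o(\varepsilon_n)$ of
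$$\sum_{z,j}\sqrt{\nu(j-z)}\,v_z\otimes|j\rangle=\sum_j\xi_j\otimes|j\rangle ,\tag{13}$$
with all of Bob's other registers in $|0\rangle$. Steps 5 and 6 define an isometry for all levels in $\mathbb Z$, and the protocol implements it on the levels $|j|\le j_*+z_*$ that occur.

We check the hypotheses of Lemma III.8 with $\delta=e^{-\kappa N}$. A nonzero shift requires $X>(k_0-1)\ell$ or $Y>(y-1)\ell$. If $\operatorname{Tr}\Lambda\omega\ge p$, the state of $A^nB^n$ conditioned on $\Lambda$ lies in $\mathcal S_\beta$. Hence Lemma III.6(a) gives (5). The condition $8\delta z_*e^{2\vartheta}\le1$ follows from $z_*=O(\sqrt N)$ and (12).

By (12), the error in (6) is at most
$$e^{-(g+\beta-\kappa/2)N+o(N)}\le e^{-(1+\eta/2)N+o(N)}=o(\varepsilon_n).$$
The final state is therefore within $o(\varepsilon_n)$ of $\Psi\otimes\chi'$. Remark III.2 turns this into a splitting protocol, in which Alice's few qubits travel from Bob to Alice. Equation (10), with $\eta\to0$ sufficiently slowly, gives (4).

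**The case $\gamma>1$.** Omit the test and step 5, and always follow the "no" branch. Bob can update his half of the battery first, and then send his only copy of $k$ together with $Q$ chunks in one message. The resulting state again has the form (13), up to $o(\varepsilon_n)$. Now $\vartheta=o(\varepsilon_n)$, so (13) is within $e^{\vartheta/2}-1=o(\varepsilon_n)$ of $\sum_zv_z\otimes\sum_j\sqrt{\nu(j)}|j\rangle$. The vector $\sum_zv_z$ purifies $\omega$, so Alice finishes with one Uhlmann unitary. ∎

## IV. The high-error regime

Let $\rho=\sum_ip_i|i\rangle\langle i|$ with all $p_i>0$, and define
$$\mathcal F=\sum_{i,j}\frac{2p_ip_j}{p_i+p_j}\,\big|\langle i|h_1+h_2|j\rangle\big|^2,\qquad W=2V-\mathcal F .$$
Since $0\le\mathcal F\le\operatorname{Tr}\rho(h_1+h_2)^2\le V$, we have $V\le W\le2V$.

**Theorem IV.1 (High error).** Let $\{a_n\}$ be a moderate sequence, $\varepsilon_n=e^{-na_n^2}$, and $\liminf w_n/n>\frac12I(A:B)$, where $w_n=\infty$ is allowed. Then
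$$\frac1nq^\star_{1-\varepsilon_n}(n,w_n)=\frac I2-\frac{a_n}2\sqrt{W}+o(a_n).$$
This cost is attained with one message from Alice to Bob and a resource consisting of EPR pairs.

For trivial $A$, both $V$ and $\mathcal F$ equal $4V(B)$, where $V(B)$ is the varentropy. The rate is then $S(B)-a_n\sqrt{V(B)}+o(a_n)$. This shows that the high-error source coding bound of [2] is tight, as conjectured there.

Put $Z=X+Y-nI$. The following lemma applies the Gärtner–Ellis argument [16] to trace norms.

**Lemma IV.2.** Let $m(c)=\|\{Z\le-cna\}\rho_n\|_1$. For each real $c\ne\sqrt W$ there is $\eta>0$ such that $m(c)\le e^{-(1/2+\eta)N}$ if $c>\sqrt W$, and $m(c)\ge e^{-(1/2-\eta)N}$ if $c<\sqrt W$.

*Proof.* If $W=0$, then $V=0$ and the claim follows from Lemma III.5(c). Assume $W>0$. We first show that, for fixed real $s$ and $t=sa$,
$$\|e^{tZ}\rho_n\|_1=e^{Ns^2W/2+o(N)}.\tag{14}$$

Identify a vector $v$ with an operator $\hat v:R^n\to A^nB^n$, using an eigenbasis of $\omega$. Define the norm $\|v\|_*=\|\hat v\,\omega^{1/2}\|_1=F(v_{R^n},\omega)\le\|v\|$. For $O$ on $A^nB^n$ we have $\|O\Psi\|_*=\|O\rho_n\|_1$. If $O'$ acts on $R^n$ and commutes with $\omega$, then
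$$\|(O\otimes O')v\|_*\le\|O\|\,\|O'\|\,\|v\|_*.\tag{15}$$

Let $Z'=K_B+K_R-K_A-nI$ and $P_0=\prod_{C=A,B,R}\{K_C-J_C\le\ell\}$. The vectors $P_0e^{tZ}\Psi$ and $P_0e^{tZ'}\Psi$ are mapped to each other by operators as in (15), of norm at most $e^{3|t|\ell}=e^{o(N)}$.

The components outside $P_0$ are negligible by Cauchy–Schwarz, because $\mathbb Ee^{4tZ'}$ and $\mathbb Ee^{4tZ}$ are both $e^{O(N)}$. For $Z'$ this is Hoeffding's lemma. For $Z$, use in addition Hölder's inequality and the bound $\mathbb Ee^{16|t|(K_C-J_C)}\le e^{O(a\log n)}=e^{o(N)}$, which follows from Lemma III.5(b) and Jensen's inequality.

It remains to evaluate $\|e^{tZ'}\Psi\|_*=F(\tau_t,\rho_R)^n$. Here $\tau_t$ is the $R$-marginal of $e^{td}|\psi\rangle$, with $d=\log\rho_A-\log\rho_B-\log\rho_R-I$. In the Schmidt basis,
$$\tau_t=\rho_R+2t\big(\rho^{1/2}(h_1+h_2)\rho^{1/2}\big)^{\mathsf T}+O(t^2),\qquad\operatorname{Tr}\tau_t=1+2t^2V+O(t^3).$$
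A smooth family of states $\rho_R+t\Delta+O(t^2)$ has fidelity $1-\frac{t^2}4\sum_{ij}|\Delta_{ij}|^2/(p_i+p_j)+O(t^3)$ with $\rho_R$ [17]. Hence $F(\tau_t,\rho_R)=1+t^2(V-\mathcal F/2)+O(t^3)$, which proves (14).

For $c>0$, take $s=-c/W$. Then (14) gives
$$m(c)\le e^{scN}\|e^{saZ}\rho_n\|_1=e^{-Nc^2/(2W)+o(N)}.$$

For the reverse inequality, fix $\zeta>0$. Split $e^{saZ}\rho_n$ according to whether $Z/(na)+c$ is below $-\zeta$, above $\zeta$, or in between. Equation (14) at $s\mp\zeta/W$ bounds the trace norms of the first two parts by $e^{N(s^2W/2-\zeta^2/(2W))+o(N)}$. The third part must therefore have trace norm $e^{Ns^2W/2+o(N)}$. That norm is at most $e^{|s|(c+\zeta)N}m(c-\zeta)$, so
$$m(c-\zeta)\ge e^{-N(c^2/(2W)+c\zeta/W)+o(N)}.$$
Both claims follow, since $m$ is nonincreasing and $\zeta$ is arbitrary. ∎

*Proof of Theorem IV.1.* Purified distance $1-\varepsilon_n$ corresponds to a fidelity between $e^{-N/2}$ and $\sqrt2\,e^{-N/2}$. Proposition III.9 and Lemma IV.2 therefore give $2q+\ell\ge nI-cna$ for every $c>\sqrt W$. This is the converse.

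For achievability, fix $c<\sqrt W$. By Lemma III.5(c), removing the part with $|X-nS(B)|>c_0na$ changes $m(c)$ by at most $e^{-2N}$. Only $O(\sqrt N)$ of the blocks $\Pi_k$ of Section III.E remain. By the triangle inequality, for one of them the projector $P=\Pi_k\{Z\le-cna\}$ satisfies
$$\|P\rho_n\|_1\ge e^{-(1-\eta)N/2},$$
where $\eta\in(0,\frac12)$ comes from Lemma IV.2.

Let $Q$ be the least integer with $2Q\ell\ge nI-cna+4\ell$, or $k$ if that is smaller. In the merging direction, Bob tests $\Pi_k$. On success he embeds the block into $k$ chunks and applies a Clifford unitary. He sends the test result and $Q$ chunks, and Alice applies the decoder for $P$.

On the range of $P$ we have $Y\le nI-cna-(k-3)\ell$. By Lemmas III.5(a) and III.7, the decoding error is negligible for a suitable Clifford unitary. Up to this error, the branch in which both tests succeed is $P\Psi$, with $B^n$ at Alice, together with $(k-Q)\ell\le\frac n2I(A:B)+O(na)\le w_n$ EPR pairs.

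By Uhlmann's theorem, some purification of $\omega$ with both flags positive has overlap $\|P\rho_n\|_1$ with $P\Psi$. Alice maps this purification to $\Psi\otimes|0\rangle$. Remark III.2 now gives a one-way splitting protocol with fidelity above $\sqrt2\,e^{-N/2}$ and cost at most $\frac12(nI-cna)+O(\ell)$. Let $c\uparrow\sqrt W$. ∎

## V. Conclusion

Above the entanglement rate $\frac12I(A:B)$, the low-error moderate deviation cost of state splitting depends on the budget only through the exponent $\gamma$. The high-error cost does not depend on the budget.

For $\gamma\le1$, formula (4) is a lower bound on the strictly one-way cost. We do not know whether it can always be attained without backward qubits. It also remains open to find the corresponding trade-off for exponentially small errors and for channel simulation.

## Appendix A: Proofs of technical lemmas

### 1. Proof of Lemma III.6

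**Part (a).** Put $p=e^{-2\beta N}$ and fix $\theta\in(0,1)$. Suppose that $0\le\sigma\le\rho_n/p$ and $\operatorname{Tr}\sigma\le1$. Operator monotonicity gives $\sigma^{1/2}\rho_n^{-\theta}\sigma^{1/2}\le p^{-\theta}\sigma^{1-\theta}$, so
$$\|\rho_n^{-\theta/2}\sigma\rho_n^{-\theta/2}\|_{1/(1-\theta)}\le p^{-\theta}.$$
By Hölder's inequality, every $M\ge0$ on the support of $\rho$ satisfies
$$\operatorname{Tr}\sigma M^{\otimes n}\le p^{-\theta}\Big(\operatorname{Tr}\big(\rho^{\theta/2}M\rho^{\theta/2}\big)^{1/\theta}\Big)^{n\theta}.\tag{16}$$

We use the two analytic families
$$\begin{aligned}M_1(u)&=e^{-uS(B)}\,\Pi_\rho\,e^{-u\log\rho_B}\,\Pi_\rho,\\ M_2(u)&=e^{-uS(B|A)}\,e^{-\frac u2\log\rho}\,\Pi_\rho\,e^{u\log\rho_A}\,\Pi_\rho\,e^{-\frac u2\log\rho},\end{aligned}$$
for which $M_i(u)=\Pi_\rho+uh_i+O(u^2)$. Define
$$f_i(\theta,t)=\ln\operatorname{Tr}\exp\Big(\theta^{-1}\ln\big(\rho^{\theta/2}M_i(\theta t)\rho^{\theta/2}\big)\Big).$$
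The inner logarithm is analytic and vanishes at $\theta=0$. Hence $f_i$ extends analytically to $\theta=0$, where it equals $\ln\operatorname{Tr}e^{\ln\rho+th_i}$. Moreover $f_i(\theta,0)=0$ and $\partial_tf_i(\theta,0)=\operatorname{Tr}\rho h_i=0$. By (3),
$$f_i(\theta,t)=\tfrac12U_{i,\theta}t^2+O(t^3),\qquad U_{i,\theta}\to U_i\quad(\theta\to0).$$

Now let $\sigma\in\mathcal S_\beta$ and $u>0$. Since $X\le K_B$ and the two commute,
$$\operatorname{Tr}\sigma e^{u(X-nS(B))}\le\operatorname{Tr}\sigma M_1(u)^{\otimes n}.$$
For $Y$, the operators $J_{AB},J_A,K_A$ commute. By Lemma III.5(b), $Y\le J_{AB}-K_A+\ell$ outside an event whose probability is negligible under all $\sigma\in\mathcal S_\beta$. On the support of $\rho_n$, the operator $O=e^{-u(K_{AB}-J_{AB})/2}$ is a contraction that commutes with $\rho_n$, and
$$\operatorname{Tr}\sigma e^{u(J_{AB}-K_A-nS(B|A))}=\operatorname{Tr}\,O\sigma O\,M_2(u)^{\otimes n}.$$
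Inequality (16) applies to $O\sigma O$.

Take $u=\theta sa$ with fixed $s>0$. Up to a negligible term, Markov's inequality bounds the $i$th probability in the lemma by
$$\exp\Big(\theta N\big(2\beta+\tfrac12s^2U_{i,\theta}-sc_i+o(1)\big)\Big).$$
Since $c_i>2\sqrt{\beta U_i}$, some $s$ makes $2\beta+\frac12s^2U_i-sc_i$ negative. Choosing $\theta$ small enough proves (a).

**Part (b).** Let $H_i$ be the sum of $h_i$ over the $n$ copies. For $\sigma\in\mathcal S_\beta$, both $D(\sigma\|\rho_n)$ and $D(\sigma_{B^n}\|\rho_B^{\otimes n})$ are $O(N)$. Together with $D(\sigma_{A^n}\|\rho_A^{\otimes n})\ge0$, this gives
$$\begin{aligned}S(B^n)_\sigma&\ge nS(B)+\operatorname{Tr}\sigma H_1-O(N),\\ S(B^n|A^n)_\sigma&\ge nS(B|A)+\operatorname{Tr}\sigma H_2-O(N).\end{aligned}$$
As $N=o(na)$, it suffices to find $\sigma\in\mathcal S_\beta$ with $\operatorname{Tr}\sigma H_i\ge2na\sqrt{\beta U_i}-o(na)$. If $U_i=0$, take $\sigma=\rho_n$.

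Otherwise fix $s>0$ with $s^2U_i/2<2\beta$. Let $\tau_t\propto e^{\ln\rho+th_i}$ be a state, with $t=sa$. By (3),
$$\operatorname{Tr}\tau_t^{\otimes n}H_i=sU_i\,na+o(na).$$
The sandwiched Rényi divergence $\widetilde D_\alpha(\tau_t\|\rho)$, measured in nats, is analytic near $(\alpha,t)=(1,0)$. It is nonnegative and vanishes at $t=0$. It therefore equals $\frac12u(\alpha)t^2+O(t^3)$, where $u$ is continuous and $u(1)=U_i$. Fix $\alpha>1$ with $s^2u(\alpha)/2<2\beta$.

We use the following bound [18, Theorem 3]. For states $\tau,\tau'$, $\alpha>1$ and $\delta\in(0,1)$, there is a subnormalised $\tilde\tau\le e^\lambda\tau'$ with $F(\tilde\tau,\tau)^2\ge1-\delta^2$ and
$$\lambda\le\widetilde D_\alpha(\tau\|\tau')+\frac1{\alpha-1}\ln\frac1{\delta^2}+\ln\frac1{1-\delta^2}.$$
Apply it to $\tau_t^{\otimes n}$ and $\rho_n$ with $\delta$ fixed, and normalise. Since $\operatorname{Tr}\tilde\tau\ge1-\delta^2$ and $N\to\infty$, we obtain $\sigma\in\mathcal S_\beta$ within purified distance $\delta$ of $\tau_t^{\otimes n}$.

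For a large constant $c$ that does not depend on $\delta$, Hoeffding's inequality gives
$$\operatorname{Tr}\sigma H_i^2\le(cna)^2+e^{2\beta N}\operatorname{Tr}\rho_nH_i^2\{|H_i|>cna\}=O\big((na)^2\big).$$
Also $\operatorname{Tr}\tau_t^{\otimes n}H_i^2=O((na)^2)$. The two states have purifications at distance at most $\sqrt2\,\delta$. By Cauchy–Schwarz, their means of $H_i$ differ by $O(\delta na)$. Let $\delta\to0$ and $s\uparrow2\sqrt{\beta/U_i}$. ∎

### 2. Proof of Lemma III.7

Define $\Gamma:A'B'M_2'\to A'M_1$ by
$$\Gamma(x\otimes|i\rangle)=\sqrt{|M_2|}\;\langle i|_{M_2}UPx .$$
Then $\Gamma(Pv\otimes\Phi)=UPv$. Expanding matrix units in the Pauli operators $g$ of $M_2$ gives
$$\Gamma^\dagger Uv=\sum_gP\,U^\dagger gU\,v\otimes\Phi_g,$$
where $\{\Phi_g\}$ is the Bell basis and $\Phi_{\mathbb 1}=\Phi$.

For $g\ne\mathbb 1$, the operator $U^\dagger gU$ is, up to sign, uniform over the nonidentity Pauli operators of $B'$. The sum of $g'Pg'$ over all Pauli operators $g'$ of $B'$ equals $|B'|\operatorname{Tr}_{B'}P\otimes\mathbb 1$. If $M_2$ is nontrivial, it follows that
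$$\mathbb E_U\|\Gamma^\dagger Uv-Pv\otimes\Phi\|^2\le\frac{(|M_2|^2-1)\,|B'|\,\mu}{|B'|^2-1}\le\delta^2.\tag{17}$$
If $M_2$ is trivial, the left side is zero.

Let $f(x)=\min\{1,x^{-1/2}\}$, so that $D=f(\Gamma^\dagger\Gamma)\Gamma^\dagger$ is a contraction. Since $|f(x)-1|\le|x-1|$,
$$\|DUv-Pv\otimes\Phi\|\le\|\Gamma^\dagger Uv-Pv\otimes\Phi\|+\|(\Gamma^\dagger\Gamma-\mathbb 1)(Pv\otimes\Phi)\| .$$
The last term equals $\|\Gamma^\dagger UPv-Pv\otimes\Phi\|$. Applying (17) to $v$ and to $Pv$ gives
$$\mathbb E_U\|DUv-Pv\otimes\Phi\|\le2\delta.\tag{18}$$

Set $D'=\sqrt{\mathbb 1-D^\dagger D}$ and $\mathcal D_U=|\mathrm{yes}\rangle\otimes D+|\mathrm{no}\rangle\otimes D'$. We have
$$\|D'UPv\|^2=\|Pv\|^2-\|DUPv\|^2\le2\|DUPv-Pv\otimes\Phi\| ,$$
so $\mathbb E_U\|D'UPv\|\le2\sqrt\delta$ by (18). Finally, $1-\sqrt{1-x}\le\sqrt x$ on $[0,1]$ gives
$$\|(\mathbb 1-D')U(\mathbb 1-P)v\|\le\|DU(\mathbb 1-P)v\| .$$
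By (18) applied to $(\mathbb 1-P)v$, the right side has mean at most $2\delta$. Adding the three errors proves the lemma. ∎
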